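# Learning the Best Action from Offline Rankings and Sublogarithmically Many Scores per Rater

Claude

*Autonomous unpublished manuscript*

## Abstract

Rankings are easy to collect from human raters, but they hide the strength of preferences. Scores reveal it, but each rater can supply only a few. We study the standard model of this tradeoff. A learner holds every rater's ranking of $m$ actions, queries some scores online, and seeks an action whose total value is within a constant factor of the best. This factor is called the distortion. Deterministic learners need $\Theta(\log m)$ queries per rater, and in the companion matching problem randomization does not lower the logarithmic requirement. We show that it does when a single action is chosen. For every $\delta>0$, our algorithm $\mathsf{LazyPS}$ has distortion $2+\delta$ with $O_\delta((\log m)^{2/3}(\log\log m)^4)$ queries per rater, for arbitrary nonnegative values and any number of raters. The constant $2$ is optimal among all learners that make $o(\log m)$ queries per rater. We also prove that every constant distortion requires $\Omega(\log\log m)$ queries per rater.

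## 1 Introduction

Systems that learn from human feedback usually begin with preference data. When raters disagree, such data cannot identify the option of largest total value, because a ranking treats a slight preference and a strong one alike. Numerical scores supply the missing information at a higher cost to the rater. It is therefore natural to ask how few scores suffice once the rankings are in hand.

Amanatidis et al. [2] formalized this question and obtained constant distortion with $O(\log^2 m)$ queries per rater. The deterministic case is now closed: $\Theta(\log m)$ queries are necessary [6] and sufficient [4]. The survey [5, Section 5] raised the question of what randomized learners can do. For one-sided matching, [4] shows that they still need logarithmically many queries for constant distortion. For the original problem of choosing one action, it was to our knowledge open whether they can use fewer.

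We show that they can. Our algorithm keeps weights on hypotheses about which action is best and which raters value it. It performs many weight updates between two visits to the same rater, using a small random sample of raters to simulate each update.

**Relevance to RLHF.** In reinforcement learning from human feedback, the actions may be candidate responses to a prompt. Methods that see only comparisons can lose much of the average utility when raters are heterogeneous [13]. Our results bound the work that any one rater must do to limit this loss, in the idealized case of complete rankings and exact scores.

**Contributions of this paper.** (i) We obtain distortion $2+\delta$ with $(\log m)^{2/3+o(1)}$ queries per rater (Theorem 4.7). This separates randomized from deterministic learners, and single-action choice from matching. (ii) We show that $2$ is exactly the threshold for sublogarithmic budgets (Corollary 5.2). (iii) We prove that constant distortion needs $\Omega(\log\log m)$ queries per rater even with randomization (Theorem 5.3). We do not close the gap between (i) and (iii).

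**Related work.** Distortion was introduced in [14]. With a constant number $\lambda$ of queries per rater, the optimal deterministic distortion is $\Theta(m^{1/\lambda})$ [3, 9]. Caragiannis and Fehrs [6] gave a randomized learner with logarithmic distortion and a logarithmic budget. They also obtained average-case guarantees from one query when values are i.i.d. Our guarantees hold for every instance.

Several tools in our proof are borrowed. Binary search along a ranking is used in [2]. We combine exponential weights [11] with posterior sampling [15], and the factor $2$ comes from the symmetry argument behind maximal lotteries [10]. Doubling the priority of unresolved constraints follows Clarkson [7]. Conditioning on a kernel until the remainder is well spread comes from the sunflower literature [1]. Simulating several rounds of an iterative process on a random sample is a technique of parallel graph algorithms [8, 12].

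## 2 Preliminaries

There are $n$ raters and a set $\mathcal A$ of $m$ actions. Rater $i$ has an unknown value $v_i(a)\ge0$ for each action. The learner is given a strict ranking $\succ_i$ for each rater, such that $a\succ_i b$ implies $v_i(a)\ge v_i(b)$. Values and rankings are fixed before the learner starts.

A query $(i,a)$ returns $v_i(a)$. Each query may depend on the rankings, all earlier answers and the learner's random bits. A learner has *budget* $\lambda$ if, in every run, it queries each rater at most $\lambda$ times.

**Notion of Distortion.** Let $W(a)=\sum_i v_i(a)$, let $a^\star$ maximize $W$, and write $\mathrm{OPT}=W(a^\star)$. A learner that outputs $\hat a$ has distortion
$$
\sup\ \frac{\mathrm{OPT}}{\mathbb E\,W(\hat a)},
$$
where the supremum is over all $n$ and all instances with $m$ actions and $\mathrm{OPT}>0$.

**Discrete instances.** Fix $\epsilon\in(0,1/100]$. We assume that $m$ exceeds a constant depending on $\epsilon$, since otherwise we may query everything. Put
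$$
\Gamma=\lceil 9\epsilon^{-2}\ln m\rceil,\qquad \mathcal Z=\{(1+\epsilon)^k:k=0,1,\dots\}\cap[1,\Gamma],\qquad Q=|\mathcal Z|=O_\epsilon(\log\log m).
$$
An instance is *discrete* if all values lie in $\{0\}\cup\mathcal Z$. It is *capped* if, in addition, $\mathrm{OPT}\le\Gamma$. We design the algorithm for discrete instances and reduce the general case to them in Appendix A.6.

To *read* rater $i$ on a set $S$ of actions is to determine $v_i$ on $S$. On a discrete instance this takes at most $Q\lceil\log_2(|S|+1)\rceil$ queries, by one binary search for each level in $\mathcal Z$.

## 3 Introducing the Lazy Posterior Sampling Algorithm

Suppose a hypothesis claims that rater $i$ values action $a$ at $z$. Draw an action $b$ from the current weights, conditioned on this claim. If the hypothesis is true, then either $a\succ_i b$ or $v_i(b)\ge z$. For an average hypothesis, the first event has probability at most $1/2$, and the second is frequent only if the weights already favor good actions. Rewarding both events therefore leads to distortion about $2$, but it takes at least $\log m$ steps and queries every rater at each one.

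$\mathsf{LazyPS}$ instead runs $P$ epochs of $\ell$ steps, and reads a rater $O_\epsilon(1)$ times per epoch on average. Within an epoch the weights are well defined, but only partly known to the learner. The parameters are
$$
\begin{gathered}
R=\lfloor\log_2m\rfloor+1,\quad G=8\Gamma R/\epsilon,\quad \ell=\lceil(\ln m)^{1/3}\rceil,\quad P=\lceil c\,\ell^2\ln\ell\rceil,\quad T=P\ell,\\
\eta=\frac{\epsilon^3}{4\Gamma},\qquad \theta=\frac{\epsilon}{\ell Q(e\ell)^\ell},\qquad K=\frac{3\cdot2^\ell T^2}{\theta},\qquad \gamma=\frac1{K(P+1)} .
\end{gathered}
$$
We choose $c=c(\epsilon)$ so large that
$$
T\ge4\epsilon^{-4}\ln\big(m(1+GQ)^\Gamma\big),\qquad \epsilon P\ge\log_2\big(e^2Q\gamma^{-\ell}\big). \tag{1}
$$
This is possible because the right sides are $O_\epsilon(\ell^3\ln\ell)$ and $O_\epsilon(\ell^2\ln\ell+\ell\ln c)$.

**1. Building the prior.** A short first phase (Lemma 4.1) gives each action $a$ a *shortlist* $N(a)$ of at most $G$ raters. A *claim* is a pair $u=(i,z)$ with $z\in\mathcal Z$. A *hypothesis* is a pair $x=(a,I)$, where $I$ is a set of claims about distinct raters in $N(a)$ and $\sum_{(i,z)\in I}z\le\Gamma$. The set $\Omega$ of hypotheses satisfies $|\Omega|\le m(1+GQ)^\Gamma$. We start from weights $w_1\equiv1$, and write $p_t$ for the normalization of $w_t$.

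A claim is *heavy* if $z>\Gamma/\ell$, and *light* otherwise. A hypothesis has fewer than $\ell$ heavy claims.

**2. Grouping hypotheses into slots.** We maintain a growing set of *rules*, initially empty. A rule $J'\to u'$ consists of a nonempty set of claims $J'$, its *body*, and a heavy claim $u'$.

For $x=(a,I)$ and $u\in I$, the *kernel* $J(x,u)$ is obtained as follows. Start from $\{u\}$. Whenever the current set contains the body of a rule $J'\to u'$ and $u'\in I$, add $u'$. A kernel has at most $\ell$ elements. The *slot* of $(x,u)$ is $\sigma(x,u)=(u,J(x,u))$. For a slot $\sigma=(u,J)$, let
$$
\Omega_\sigma=\{x=(a,I):u\in I,\ J(x,u)=J\}.
$$
We consider only slots with $\Omega_\sigma\neq\emptyset$. If $u=(i,z)$, the slot *belongs to* rater $i$ and has *level* $z$.

Rules change only at the first step $t_0$ of an epoch, by the following *refinement*. For $s=1,\dots,\ell$ in order, while there are a slot $\sigma=(u,J)$ with $|J|=s$ and a heavy claim $u'\notin J$ such that $p_{t_0}(u'\in I\mid\Omega_\sigma)>\theta$, add the rule $J\to u'$ and recompute the slots.

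**3. Drawing questions.** At step $t$, draw two independent sets of raters $B_t$ and $B'_t$. Each contains each rater independently with probability $1/\ell$. For $\sigma=(u,J)$ and $x=(a,I)\in\Omega_\sigma$, let $F_\sigma(x)$ be the set of raters of the heavy claims in $I\setminus J$. For every slot, draw a hypothesis from $\Omega_\sigma$ with probability proportional to
$$
w_t(x)\,\ell^{|F_\sigma(x)|}\,\mathbf 1\{F_\sigma(x)\subseteq B_t\}. \tag{2}
$$
Its action is the slot's *question* $b_{t,\sigma}$. If (2) vanishes on $\Omega_\sigma$, the question is arbitrary.

**4. Choosing marks.** A rater may have too many questions to answer, so we select a few actions as *marks*. Rater $i$ is *retired* at step $t$ if it belongs to at least $2P/\epsilon$ of the sets $B_s,B'_s$ with $s<t$. A retired rater gets no marks.

Each slot has a *priority* $\rho(\sigma)>0$, defined below. For a rater $i$ that is not retired, place the priority of each of its slots on that slot's question. For $k=1,\dots,QT$, mark the first action in the order $\succ_i$ at which the cumulative priority reaches a fraction $k/(QT)$ of the total.

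Consider a slot $\sigma$ of rater $i$ with level $z$. At step $t$ it is

- *confirmed* if some mark $b\preceq_i b_{t,\sigma}$ of this step has $v_i(b)\ge z$;
- *refuted* if some mark $b\succeq_i b_{t,\sigma}$ of this step has $v_i(b)<z$;
- *open* if it is neither, and $i$ is not retired.

Let $Y_{t,\sigma}$ be the indicator that $\sigma$ is confirmed. Let $k(x,u)$ count the completed epochs in which the slot of $(x,u)$ was open at least once. Priorities are set after each refinement, and stay fixed through the epoch:
$$
\rho(u,J)=\gamma^{|J|-1}\max_{x\in\Omega_{(u,J)}}2^{k(x,u)}. \tag{3}
$$

**5. Updating the weights.** Set $w_{t+1}(x)=w_t(x)e^{\eta g_t(x)}$, where
$$
g_t(x)=\sum_{u\in I}z\Big(\mathbf 1\{a\succ_ib_{t,\sigma}\}-\tfrac12\Big)+\sum_{u\in I\text{ heavy}}zY_{t,\sigma}+\min\Big\{\frac\Gamma\epsilon,\ \ell\sum_{u\in I\text{ light},\ i\in B'_t}zY_{t,\sigma}\Big\}. \tag{4}
$$
In such sums, $x=(a,I)$, $u=(i,z)$ and $\sigma=\sigma(x,u)$. We have $-\Gamma/2\le g_t\le2\Gamma/\epsilon$, so $\eta g_t$ ranges over an interval of length at most $1$.

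> **Algorithm 1: Lazy Posterior Sampling ($\mathsf{LazyPS}$)**
>
> 1. **Input:** the rankings of a discrete instance.
> 2. Build the shortlists and $\Omega$.
> 3. **For** each of $P$ epochs:
>    - Refine the rules and set the priorities by (3).
>    - **For** each of the epoch's $\ell$ steps $t$:
>      - Draw $B_t$ and read its raters on their unread marks.
>      - Draw the questions by (2) and choose the new marks.
>      - Draw $B'_t$ and read its raters on their unread marks.
>    - Read every rater on its unread marks.
> 4. Draw $t$ uniformly from $\{1,\dots,T\}$, draw $(\hat a,I)\sim p_t$, and **return** $\hat a$.

**Remark 3.1.** We count queries only. The set $\Omega$ can have size $m^{O_\epsilon(\log\log m)}$, and we do not claim polynomial running time.

## 4 Analysis of $\mathsf{LazyPS}$

Section 4.1 shows that the prior contains a nearly optimal hypothesis. Section 4.2 controls the errors caused by reading raters rarely. Section 4.3 combines the two.

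### 4.1 Informativeness of the Shortlists

**Lemma 4.1.** *On a discrete instance, reading each rater once on at most $R^2$ actions suffices to construct sets $N(a)$ of size at most $G$. If the instance is capped, then*
$$
\mathbb E\sum_{i\in N(a^\star)}v_i(a^\star)\ge\mathrm{OPT}-2\epsilon\Gamma .
$$

Appendix A.1 gives the construction. Its purpose is to make $\ln|\Omega|$ nearly logarithmic in $m$ and independent of $n$.

### 4.2 Accuracy of the Lazy Updates

**Lemma 4.2.** *The slots have the following properties.*

*(a) If $u'\in J$, then $\sigma(x,u')$ is the same for all $x\in\Omega_{(u,J)}$.*

*(b) Refinement terminates. Afterwards, $p_{t_0}(u'\in I\mid\Omega_{(u,J)})\le\theta$ for every slot $(u,J)$ and every heavy $u'\notin J$.*

*(c) At all times, a set of at most $\ell$ claims contains the bodies of at most $K$ rules.*

By (a), the unknown answers of raters in the kernel multiply all weights in a slot by the same factor, which cancels in (2). This gives the next lemma. Both are proved in Appendix A.2.

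**Lemma 4.3.** *On every discrete instance, Algorithm 1 can be carried out from the answers it has read, and has budget $O_\epsilon((\log m)^{2/3}(\log\log m)^3)$.*

Two errors remain: the questions are drawn from a sample, and some stay open.

**Lemma 4.4.** *Condition on everything before step $t$. For every slot $\sigma$, the law of $b_{t,\sigma}$ is within total variation distance $\epsilon$ of the law of the action under $p_t(\cdot\mid\Omega_\sigma)$.*

**Lemma 4.5.** *In every run, for every $x=(a,I)$ and $u\in I$, the slot of $(x,u)$ is open at no more than $\epsilon T$ steps.*

*Proof sketch.* Probabilities change by a factor of at most $e^\ell$ within an epoch. By Lemma 4.2(b), two hypotheses in a slot therefore rarely have heavy claims about the same rater outside the kernel, which makes the sample representative. For Lemma 4.5, an open slot doubles its priority, while a rater's total priority stays bounded. Appendices A.3 and A.4 give the full proofs.

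### 4.3 Distortion Bound

**Proposition 4.6.** *On every capped instance, Algorithm 1 satisfies $\mathbb E\,W(\hat a)\ge\mathrm{OPT}/2-8\epsilon\Gamma$.*

For a general instance, we round the values randomly at several scales and run Algorithm 1 at each scale. The roundings are coupled so that every rater takes part in only $O_\epsilon(\log\log m)$ runs.

**Theorem 4.7.** *For every $\delta>0$ there is a randomized learner with distortion at most $2+\delta$ and budget*
$$
O_\delta\big((\log m)^{2/3}(\log\log m)^4\big).
$$

The proofs are in Appendices A.5 and A.6. The exponent balances two requirements. Up to $\log\log m$ factors, exponential weights needs $(\log m)/\ell$ epochs, and a claim can be open during $\ell^2$ epochs.

## 5 Lower Bounds

The constant in Theorem 4.7 cannot be improved.

**Proposition 5.1.** *Every randomized learner with budget $\lambda$ has distortion at least $2/(1+4^\lambda/m)$.*

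*Proof.* Take two raters with opposite rankings of $\{1,\dots,m\}$. For a uniform $k$, let $v_1(a)=\mathbf 1\{a\le k\}$ and $v_2(a)=\mathbf 1\{a\ge k\}$. Then $W(k)=2$, and $W(a)=1$ for $a\ne k$. Once its random bits are fixed, the learner has at most $4^\lambda$ possible outputs. Hence $\mathbb E\,W(\hat a)\le1+4^\lambda/m$. ∎

**Corollary 5.2.** *For every $\delta\in(0,1)$, a budget of $o(\log m)$ suffices for distortion $2+\delta$ and does not suffice for distortion $2-\delta$.*

Allowing a larger constant distortion does not make the budget constant.

**Theorem 5.3.** *For large $m$, every randomized learner with budget $\lambda\le\frac18\ln\ln m$ has distortion at least $\frac16(\ln m)^{1/3}$.*

In the hard instance, given in Appendix A.7, each supporter of the best action places it at one of many possible depths in its ranking. Few queries rarely find the right depth.

## 6 Conclusion

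Randomization lowers the number of scores that each rater must add to its ranking to guarantee constant distortion. With a sublogarithmic budget, the best distortion is asymptotically $2$ for randomized learners and unbounded for deterministic ones. The optimal budget for distortion $2+\delta$ lies between $\Omega(\log\log m)$ and $(\log m)^{2/3+o(1)}$. Determining it, and attaining a sublogarithmic budget in polynomial time, remain open.

## A Appendix

| Section | Contents |
|---|---|
| A.1 | Shortlists (Lemma 4.1) |
| A.2 | Slots and the query count (Lemmas 4.2 and 4.3) |
| A.3 | Sampled questions (Lemma 4.4) |
| A.4 | Open slots (Lemma 4.5) |
| A.5 | Capped instances (Proposition 4.6) |
| A.6 | General values (Theorem 4.7) |
| A.7 | The lower bound (Theorem 5.3) |

### A.1 Constructing the Shortlists

*Proof of Lemma 4.1.* Independently assign each rater to group $r\in\{1,\dots,R\}$ with probability $\epsilon/R$ each, and otherwise to group $0$. Put $C_1=\mathcal A$, and proceed in rounds $r=1,\dots,R$.

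The round-$r$ *probes* of rater $i$ are the actions in positions $1,2,4,\dots$ of its ranking restricted to $C_r$. There are at most $R$ of them. Let $U_i^r$ be the set of actions that $i$ strictly prefers to its best-ranked round-$r$ probe of value zero. If there is no such probe, let $U_i^r=\mathcal A$. With $A_i=\{a:v_i(a)>0\}$, we have
$$
A_i\subseteq U_i^r,\qquad |U_i^r\cap C_r|\le2|A_i\cap C_r| .
$$
Read group $r$ on its round-$r$ probes. Let $C_{r+1}$ consist of the actions of $C_r$ that lie in $U_i^r$ for more than $4\Gamma$ raters $i$ of group $r$.

After round $R$, read group $0$ on all its probes. For $a\in C_r\setminus C_{r+1}$, let $N(a)$ be the set of raters $i$ in group $0$ with $a\in U_i^r$. If this set has more than $G$ elements, or if $a\in C_{R+1}$, put $N(a)=\emptyset$.

Now suppose the instance is capped. Positive values are at least $1$, so each action lies in at most $\Gamma$ of the sets $A_i$. Hence $\sum_i|U_i^r\cap C_r|\le2\Gamma|C_r|$. This gives $|C_{r+1}|\le|C_r|/2$, and so $C_{R+1}=\emptyset$.

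Condition on groups $1,\dots,r-1$. This fixes all the sets $U_i^r$, and each remaining rater joins group $r$ independently with probability at least $\epsilon/R$. Suppose more than $G$ remaining raters have $a^\star\in U_i^r$. The number of them that join has mean at least $8\Gamma$, so by a Chernoff bound it is at most $4\Gamma$ with probability at most $e^{-\Gamma}$.

Thus, except with probability $Re^{-\Gamma}\le\epsilon$, the shortlist of $a^\star$ is not discarded. It then contains every rater of group $0$ with $v_i(a^\star)>0$. Those raters contribute $(1-\epsilon)\mathrm{OPT}$ in expectation, and the exceptional event costs at most $\epsilon\,\mathrm{OPT}$. ∎

### A.2 Understanding the Slots

*Proof of Lemma 4.2.* (a) Let $x=(a,I)\in\Omega_{(u,J)}$ and $u'\in J$. No rule with body inside $J$ adds a claim of $I\setminus J$. By induction, the construction of $J(x,u')$ stays inside $J$. It therefore gives the same result with $J$ in place of $I$, and that result does not depend on $x$.

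(b) A new rule with a body of size $s$ changes only kernels that contain this body, and each changed kernel ends with size greater than $s$. So during stage $s$ of a refinement, slots with smaller kernels are unchanged, and slots with kernels of size $s$ can only lose hypotheses.

A rule $J\to u'$ triggered by $\sigma$ removes from $\Omega_\sigma$ every hypothesis containing $u'$. It thus multiplies $w_{t_0}(\Omega_\sigma)$ by at most $1-\theta$. Any two weights have ratio at most $e^T$, and $\ln|\Omega|\le T$ by (1). Hence $\sigma$ triggers at most $1+2T/\theta\le3T/\theta$ rules in one refinement. Each stage therefore ends, with the required inequality holding for kernels of its size. Later stages preserve that inequality.

(c) A given set is the kernel of at most $\ell$ slots. Over $P$ refinements, it becomes the body of at most $P\ell\cdot3T/\theta=3T^2/\theta$ rules. A set of at most $\ell$ claims has at most $2^\ell$ subsets. ∎

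*Proof of Lemma 4.3.* All marks are read at the end of each epoch. At that time, all past gains and all counts $k(x,u)$ are known. This suffices for refinement, for (3) and for the final draw.

Consider a step $t$ of an epoch beginning at $t_0$. For $t_0\le s<t$, the first term of $g_s$ in (4) is known from the rankings, and the third from reading $B'_s$. Fix a slot $\sigma=(u,J)$ and a hypothesis $x\in\Omega_\sigma$ with $F_\sigma(x)\subseteq B_t$. In the second term, the contributions of claims outside $J$ are known from reading $B_t$. The contributions of claims in $J$ are the same for every $x\in\Omega_\sigma$, by Lemma 4.2(a). So (2) is known up to a common positive factor, and the draw can be made.

A rater is read at most $2P/\epsilon+2$ times as a member of some $B_t$ or $B'_t$ before it retires. It is read at most once afterwards, since it gets no new marks. It is also read at most $P$ times at the ends of epochs. Each read covers at most $\ell QT$ marks and so costs $O_\epsilon((\log\log m)^2)$ queries. The same bound holds for the read in Lemma 4.1. Finally, $P=O_\epsilon((\log m)^{2/3}\log\log m)$. ∎

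### A.3 Understanding the Sampled Questions

*Proof of Lemma 4.4.* Write $\sigma=(u,J)$, $\pi=p_t(\cdot\mid\Omega_\sigma)$ and $F=F_\sigma$. Fewer than $\ell$ updates have occurred since step $t_0$, so $\pi\le e^\ell p_{t_0}(\cdot\mid\Omega_\sigma)$.

Fix $x\in\Omega_\sigma$. A rater in $F(x)$ has at most $Q$ possible heavy claims. None of them lies in $J$, because the claims of $x$ concern distinct raters. Lemma 4.2(b) now gives
$$
\pi\{x':F(x')\cap F(x)\ne\emptyset\}\le\ell Q\theta e^\ell .
$$
Let $Z=\sum_{x'}\pi(x')\ell^{|F(x')|}\mathbf 1\{F(x')\subseteq B_t\}$. The set $B_t$ is independent of the past, so
$$
\mathbb E[Z\mid F(x)\subseteq B_t]=\sum_{x'}\pi(x')\,\ell^{|F(x)\cap F(x')|}\le1+\ell^\ell\cdot\ell Q\theta e^\ell=1+\epsilon .
$$
Since $\Pr(F(x)\subseteq B_t)=\ell^{-|F(x)|}$, the probability that (2) selects $x$ is
$$
\pi(x)\,\mathbb E[1/Z\mid F(x)\subseteq B_t]\ge\frac{\pi(x)}{1+\epsilon},
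$$
by Jensen's inequality. This holds for every $x\in\Omega_\sigma$, which bounds the total variation distance by $\epsilon$. ∎

### A.4 Understanding the Open Slots

*Proof of Lemma 4.5.* Fix a rater $i$. Let $\Phi$ be the sum of (3) over its slots, evaluated with the current rules and counts. Before the first refinement, $\Phi\le Q$.

*Effect of an epoch.* At one step, the open slots of level $z$ have their questions strictly below every mark of value at least $z$, and strictly above every mark of value less than $z$. These questions lie in a single run of consecutive unmarked actions. By the choice of marks, such a run carries priority at most $\Phi/(QT)$.

Summing over $Q$ levels and $\ell$ steps, the slots that are open during the epoch have total priority at most $\Phi/P$. At the end of the epoch their priorities double, and all others are unchanged. So $\Phi$ grows by a factor of at most $1+1/P$.

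*Effect of a refinement.* For each slot $(u,J')$ after the refinement, choose $x$ attaining the maximum in (3), and let $(u,J)$ be the slot of $(x,u)$ before the refinement. Then $J'$ arises from $J$ by $r=|J'\setminus J|$ successive applications of rules, and
$$
\rho_{\rm new}(u,J')\le\gamma^r\rho_{\rm old}(u,J).
$$
For given $J$ and $r$, Lemma 4.2(c) allows at most $K^r$ such sets $J'$. So $\Phi$ grows by a factor of at most $\sum_{r\ge0}(K\gamma)^r=1+1/P$.

At the end of the run, $\Phi\le Q(1+1/P)^{2P}\le e^2Q$. For every claim $u$ about $i$ and every $x$ containing $u$, this gives $\gamma^\ell2^{k(x,u)}\le e^2Q$. By (1), $k(x,u)\le\epsilon P$. Each epoch has $\ell$ steps. ∎

### A.5 Distortion Analysis on Capped Instances

*Proof of Proposition 4.6.* Condition on the shortlists. Let
$$
I^\star=\{(i,v_i(a^\star)):i\in N(a^\star),\ v_i(a^\star)>0\},\qquad z^\star=\sum_{(i,z)\in I^\star}z .
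$$
The cap gives $z^\star\le\Gamma$, so $x^\star=(a^\star,I^\star)$ belongs to $\Omega$. Define the idealized gain
$$
\bar g_t(x)=\sum_{u\in I}z\Big(\mathbf 1\{a\succ_ib_{t,\sigma}\}-\tfrac12+Y_{t,\sigma}\Big).
$$

*Light claims.* Condition on everything before $B'_t$ is drawn, which fixes all $Y_{t,\sigma}$. Let $X$ be the second argument of the minimum in (4). Its mean is $\sum_{u\text{ light}}zY_{t,\sigma}\le\Gamma$, and its variance is at most $\ell\sum_{u\text{ light}}z^2\le\Gamma^2$. Using $(X-d)_+\le X^2/(4d)$ with $d=\Gamma/\epsilon$, we get
$$
\bar g_t(x)-\epsilon\Gamma/2\le\mathbb E_{B'_t}\,g_t(x)\le\bar g_t(x). \tag{5}
$$

*The average hypothesis.* Condition on everything before step $t$, and fix a slot $\sigma$ of rater $i$ with level $z$. If $a$ and $b$ are the actions of two independent draws from $p_t(\cdot\mid\Omega_\sigma)$, then
$$
\Pr(a\succ_ib)\le\tfrac12,\qquad\Pr(v_i(b)\ge z)=\Pr(v_i(a)\ge z).
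$$
By Lemma 4.4, replacing $b$ with $b_{t,\sigma}$ changes each probability by at most $\epsilon$. Also, $Y_{t,\sigma}\le\mathbf 1\{v_i(b_{t,\sigma})\ge z\}$. Multiply by $z\,p_t(\Omega_\sigma)$, sum over the slots, and apply (5):
$$
\mathbb E\langle p_t,g_t\rangle\le\mathbb E_{(a,I)\sim p_t}\sum_{(i,z)\in I}z\big(\mathbf 1\{v_i(a)\ge z\}+2\epsilon\big)\le\mathbb E_{(a,I)\sim p_t}W(a)+2\epsilon\Gamma . \tag{6}
$$

*The true hypothesis.* Let $u=(i,z)\in I^\star$. If $a^\star\succ_ib_{t,\sigma}$ fails, then $v_i(b_{t,\sigma})\ge z$, so $\sigma$ is not refuted. Hence $u$ contributes at least $z/2$ to $\bar g_t(x^\star)$, unless $i$ is retired or $\sigma$ is open. In those cases it contributes at least $-z/2$.

Rater $i$ belongs to $2P$ of the sets $B_t,B'_t$ in expectation. By Markov's inequality, it retires with probability at most $\epsilon$. Together with Lemma 4.5, the expected number of exceptional steps for $u$ is at most $2\epsilon T$. By (5),
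$$
\mathbb E\sum_{t=1}^Tg_t(x^\star)\ge T\big(z^\star/2-\tfrac52\epsilon\Gamma\big). \tag{7}
$$

*Exponential weights.* Since $e^y\le1+y+y^2$ for $|y|\le1$, step $t$ increases $\ln\sum_xw_t(x)$ by at most $\eta\langle p_t,g_t\rangle+\eta^2(2\Gamma/\epsilon)^2$. The final sum of weights is at least $w_{T+1}(x^\star)$. Therefore, by (1),
$$
\sum_tg_t(x^\star)-\sum_t\langle p_t,g_t\rangle\le\frac{\ln|\Omega|}\eta+\frac{4\eta\Gamma^2T}{\epsilon^2}\le2\epsilon\Gamma T .
$$
Combining this with (6) and (7) gives $\mathbb E\,W(\hat a)\ge z^\star/2-\frac{13}2\epsilon\Gamma$. Averaging over the shortlists with Lemma 4.1 finishes the proof. ∎

### A.6 Reducing General Values to Capped Instances

*Proof of Theorem 4.7.* Query each rater on its top action. Let $V$ be the largest answer and $\Sigma$ the sum of the answers. We may assume $V>0$. Since $\Sigma\le\sum_aW(a)$,
$$
\max\{V,\Sigma/m\}\le\mathrm{OPT}\le\Sigma .
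$$
Put $\tau_j=2^jV$, and let $\Lambda$ be the set of integers $j$ with $\max\{V,\Sigma/m\}\le\tau_j\Gamma\le4\Sigma$. Then $|\Lambda|\le3+\log_2m$, and some $j^\star\in\Lambda$ satisfies $2\,\mathrm{OPT}\le\tau_{j^\star}\Gamma<4\,\mathrm{OPT}$.

*The learner.* Draw independent $\xi_i$ uniformly from $[0,1)$, and put $\xi_{ij}=(\xi_i-2^{-j})\bmod1$. For $j\in\Lambda$ define
$$
v_i^j(a)=\lceil v_i(a)/\tau_j-\xi_{ij}\rceil\in\{0,1,\dots,\Gamma\}.
$$
Let $\tilde v_i^j(a)$ be this number rounded down to $\{0\}\cup\mathcal Z$. Write $W^j$ and $\widetilde W^j$ for the corresponding total values. Both roundings are monotone, so $\tilde v^j$ is a discrete instance consistent with the given rankings. One query to $v_i$ answers one query to $\tilde v_i^j$.

Remove from instance $j$ the raters whose rounded top value is zero, and run Algorithm 1 to obtain $\hat a_j$. Query the remaining raters on $\hat a_j$ and compute
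$$
s_j=\tau_j\big(\widetilde W^j(\hat a_j)-\epsilon\Gamma\big).
$$
Output the action $\hat a=\hat a_j$ with the largest $s_j$.

*Budget.* At most $1+\log_2\Gamma$ indices in $\Lambda$ are nonpositive. For $j\ge1$, rater $i$ remains in instance $j$ only if $\xi_{ij}<2^{-j}$, that is, only if $\xi_i\in[2^{-j},2^{1-j})$. These intervals are disjoint. So each rater takes part in at most $2+\log_2\Gamma$ runs, and Lemma 4.3 gives the stated budget.

*Distortion.* For fixed $j$ and $a$, the variables $v_i^j(a)$ are independent unbiased roundings of $v_i(a)/\tau_j$. By Bernstein's inequality,
$$
|W^j(a)-W(a)/\tau_j|\le\epsilon\max\{W(a)/\tau_j,\Gamma\} \tag{8}
$$
fails with probability at most $2e^{-\epsilon^2\Gamma/3}\le2m^{-3}$. So (8) holds for all $j$ and $a$ with probability at least $1-\epsilon$. Condition on any $\xi$ for which it holds.

Then $s_j\le(1+\epsilon)W(\hat a_j)$ for every $j$, and hence $W(\hat a)\ge s_{j^\star}/(1+\epsilon)$. Instance $j^\star$ is capped, because its total values are at most $\Gamma/2+\epsilon\Gamma$. Its optimum is at least $\mathrm{OPT}/\tau_{j^\star}-2\epsilon\Gamma$. Proposition 4.6 gives
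$$
\mathbb E[s_{j^\star}\mid\xi]\ge\mathrm{OPT}/2-10\epsilon\tau_{j^\star}\Gamma\ge(\tfrac12-40\epsilon)\,\mathrm{OPT}.
$$
Consequently
$$
\mathbb E\,W(\hat a)\ge\frac{1-\epsilon}{1+\epsilon}\big(\tfrac12-40\epsilon\big)\mathrm{OPT}\ge\big(\tfrac12-41\epsilon\big)\mathrm{OPT}.
$$
Choose $\epsilon$ small enough in terms of $\delta$. ∎

### A.7 Lower Bound for Every Constant Distortion

*Proof of Theorem 5.3.* The notation in this section is local, and $m$ is large. Put
$$
q=\lceil(\ln m)^{1/3}\rceil,\quad n=\lceil m^{1/4}\rceil,\quad S=\Big\lfloor\frac{\ln m}{8\ln q}\Big\rfloor,\quad\nu=\frac{\ln m}S,\quad\beta_s=\frac{\nu q^s}n\quad(0\le s\le S).
$$
Then $\nu=O(\ln\ln m)$ and $\beta_S\le\nu m^{-1/8}$.

*The instances.* Independently for each rater $i$ and action $b$, draw a depth $d_i(b)$. It equals $s\in\{1,\dots,S\}$ with probability $\beta_s$, and is infinite otherwise. Each rater ranks the actions by increasing depth, with ties broken in a fixed order. We reveal all depths to the learner.

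Rater $i$ has a threshold $\tau_i\in\{0,\dots,S\}$ and values $v_i(b)=\mathbf 1\{d_i(b)\le\tau_i\}$. Under $\mathbb P_0$, the thresholds are independent of each other and of the depths, with $\mathbb P_0(\tau_i\ge s)=q^{-s}$ for $0\le s\le S$. Under $\mathbb P_a$, we draw them in the same way and then increase $\tau_i$ by one if $d_i(a)=\tau_i+1$.

Under $\mathbb P_a$, the total $W(a)$ is binomial with mean $n\sum_{s=1}^S\beta_sq^{1-s}=q\ln m$. For $b\ne a$, the total $W(b)$ is binomial with mean at most $n\sum_{s=1}^S\beta_sq^{-s}(1+q\beta_s)\le2\ln m$. Hence
$$
\mathbb E_a\max_{b\ne a}W(b)\le\ln\sum_{b\ne a}\mathbb E_ae^{W(b)}\le5\ln m. \tag{9}
$$
We show that the learner rarely finds a uniformly chosen $a$. Fix its random bits. Each query asks whether $\tau_i\ge s$ for some pair $(i,s)$, and we may omit queries whose answers are already implied. Let $\mathcal F$ be the set of pairs answered positively so far. Put
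$$
M=\sum_{(i,s)\in\mathcal F}\beta_s,\qquad H_a=|\{i:(i,d_i(a))\in\mathcal F\}| .
$$

*Step 1: $M$ is small under $\mathbb P_0$.* Let $j_i$ be the remaining budget of rater $i$, and let $s_i$ be its deepest positive answer, initially $0$. We claim that
$$
e^{M/\beta_S}\prod_i\big(1+(4^{j_i}-1)\beta_{s_i}/\beta_S\big)
$$
is a supermartingale. Consider a query $(i,s)$ with $s>s_i$. Write $y=\beta_{s_i}/\beta_S$, $y'=\beta_s/\beta_S\le1$ and $\alpha=4^{j_i-1}-1$. The answer is positive with conditional probability at most $y/y'$. The expected new factor of rater $i$, including the change in $e^{M/\beta_S}$, is therefore at most
$$
1+\alpha y+\frac y{y'}\big(e^{y'}(1+\alpha y')-1\big)\le1+(4\alpha+2)y\le1+(4^{j_i}-1)y .
$$
This proves the claim. The initial value is at most $\exp(4^\lambda\nu/\beta_S)$. With $M_0=2\cdot4^\lambda\nu$, Markov's inequality gives $\mathbb P_0(M>M_0)\le\exp(-m^{1/8})$ at the end of the run.

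*Step 2: few actions have large $H_a$ under $\mathbb P_0$.* Let $h=\lceil\ln m/(8\ln(2q))\rceil$. Consider a fixed set of pairs with $\sum\beta_s\le M_0$, and define $H_a$ from it. The events $\{H_a\ge h\}$ are independent over $a$, and each has probability at most
$$
M_0^h/h!\le(eM_0/h)^h\le(2q)^{-2h}\le m^{-1/4}.
$$
The middle inequality uses $4^\lambda\le(\ln m)^{0.18}$. By a Chernoff bound, more than $2m^{3/4}$ of these events occur with probability at most $\exp(-m^{3/4}/3)$.

There are only $2^{nS}$ sets of pairs. A union bound and Step 1 therefore give, for the learner's own final set $\mathcal F$,
$$
\sum_a\mathbb P_0(H_a\ge h)\le3m^{3/4}.
$$

*Step 3: change of measure.* Fix $a$, and stop the run as soon as $H_a=h$. Given the depths, a transcript confines each $\tau_i$ to an interval with left endpoint $s_i$. Its probability is the product of the probabilities of these intervals.

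An interval is more likely under $\mathbb P_a$ than under $\mathbb P_0$ only if $s_i=d_i(a)$. In that case the ratio is at most $q^{1-s_i}/(q^{-s_i}/2)=2q$. The stopped transcript thus has likelihood ratio at most $(2q)^h\le2qm^{1/8}$. It determines whether the event $\{\hat a=a\text{ or }H_a\ge h\}$ occurs, so
$$
\frac1m\sum_a\mathbb P_a(\hat a=a)\le2qm^{1/8}\cdot\frac{1+3m^{3/4}}m\le8qm^{-1/8}.
$$

Now draw $a$ uniformly and the instance from $\mathbb P_a$. Since $\mathbb E\,W(a)^2=O(q^2\ln^2m)$, the Cauchy–Schwarz inequality gives $\mathbb E[W(a)\mathbf 1\{\hat a=a\}]=o(1)$. With (9), $\mathbb E\,W(\hat a)\le6\ln m$ for every choice of the learner's random bits, while $\mathbb E\,\mathrm{OPT}\ge q\ln m$. The distortion is therefore at least $q/6$. ∎
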